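# Convolution Smoothing Determines the Minimax Risk of Private Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private (DP) stochastic convex optimization with linear predictors under an arbitrary nonnegative, convex, $L$-Lipschitz loss $c$. Let $\Delta(h)$ be the largest amount by which Gaussian convolution at bandwidth $h$ raises $c$. We show that the cost of privacy, against comparators of norm $B$, is
$$\Phi(N)=\min_{h>0}\Big\{\Delta(h)+\frac{LB^2}{4Nh}\Big\}.$$
Under concentrated or Gaussian DP with parameter $\mu$, the high-dimensional minimax excess risk is $(1+o(1))\Phi(n\mu)$ whenever this exceeds the sampling error in order. Noisy gradient descent with a shrinking bandwidth attains it. Under $(\varepsilon,\delta)$-DP with negligible $\delta$, we show that every algorithm certified through Gaussian accounting is suboptimal, because the noise variance can be halved. Our bounds then differ by a factor $2^{1/4}$ for every piecewise linear loss. We also give bounds with universal constants in finite dimension. For losses with $k$ linear pieces, the dimension-free cost grows as $(\ln k)^{1/4}$.

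## 1. Introduction

Consider minimizing $\mathcal L(\theta)=\mathbb E\,c(y-X\theta)$ over $\theta\in\mathbb R^d$ from $n$ private records, where $y\in\mathbb R^m$, $X\in\mathbb R^{m\times d}$ and $c$ is convex. Quantile regression and the feature-based newsvendor have $m=1$ and $c(u)=ru^++(1-r)(-u)^+$. Multi-product inventory costs and structured hinge losses have $m>1$ and many linear pieces.

Chen & Chua (2023) built private algorithms for the quantile loss by convolving it with a kernel. They argued that convolution exploits the shape of the loss better than the Moreau envelope does. They left open the logarithmic gap between their upper and lower bounds, and the treatment of general piecewise linear losses. Both questions depend on a more basic one: which property of a loss sets its cost of privacy?

Earlier answers give orders of magnitude for classes of losses. For general Lipschitz losses the cost is $\sqrt{d\ln(1/\delta)}/(n\varepsilon)$ (Bassily et al. 2019). With $m=1$ and an unconstrained output, the dimension can be avoided (Jain & Thakurta 2014, Song et al. 2021). The closest work, Arora et al. (2022), finds the orders $(n\varepsilon)^{-1/2}$ and $(n\varepsilon)^{-2/3}$ for Lipschitz and smooth scalar losses, up to logarithms. Other sufficient conditions for dimension-free risk involve the rank or decay of gradients (Lee et al. 2021, Li et al. 2022) or the trace of the Hessian (Ma et al. 2022). Dwork et al. (2024) compute precise asymptotics for particular private estimators. We know of no result that determines the minimax risk of each given loss, or its leading constant even for the quantile loss.

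### 1.1. Our Contributions

The first contribution is the formula $\Phi$, with matching upper and lower bounds for every loss (Theorems 3.2 and 3.6). The approximation error of Gaussian convolution is thus a cost that no private algorithm with a linear predictor avoids.

The second is a mechanism that makes any adaptive sequence of Gaussian sum queries $(\varepsilon,\delta)$-DP at variance $(1+o(1))\ln(1/\delta)/\varepsilon^2$ when $\delta=n^{-\omega(1)}$ (Theorem 3.3). This is half of what the Gaussian mechanism requires. The mechanism is not known to be efficient. Under $(\varepsilon,\delta)$-DP, our upper and lower bounds still differ by a factor $\sqrt2$ in the argument of $\Phi$.

The third is a finite-sample version with universal constants (Theorem 3.7). Together these results answer both questions of Chen and Chua (Section 4). Proofs are in Appendices A and B.

**Notation:** $\|\cdot\|$ is the Euclidean norm and $Z$ is a standard Gaussian vector of the appropriate dimension. We write $\Lambda=\ln(1/\delta)$. The loss $c:\mathbb R^m\to[0,\infty)$ is convex and nonconstant, and $L$ is its least Lipschitz constant. Records satisfy $\|X\|_{\rm op}\le1$, and distributions satisfy $\mathbb E\,c(y)<\infty$. The empirical risk is $\widehat{\mathcal L}$. For any function $f$, put $f_h(x)=\mathbb E f(x+hZ)$.

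## 2. Preliminaries

Constants depend on the neighboring relation. Two datasets are *neighbors* if one arises from the other by replacing a record with the null record $(0,0)$. Our lower bounds hold unchanged for arbitrary replacements, and our upper bounds hold up to constant factors.

**Definition 2.1 (Privacy).** An algorithm $\pi$ is $(\varepsilon,\delta)$-DP if $\Pr[\pi(\mathcal D)\in S]\le e^\varepsilon\Pr[\pi(\mathcal D')\in S]+\delta$ for all neighbors and all events $S$. It is $\mu$-CDP if the Rényi divergence of each order $\lambda>1$ between the two output laws is at most $\lambda\mu^2/2$.

**Definition 2.2 (Minimax risk).** For $B>0$, let
$$\mathcal R=\inf_\pi\sup_{\mathbb P}\Big\{\mathbb E_{\mathcal D\sim\mathbb P^n,\pi}\,\mathcal L(\pi(\mathcal D))-\min_{\|\theta\|\le B}\mathcal L(\theta)\Big\}.$$
The output may be any vector in $\mathbb R^d$. We write $\mathcal R_\mu$ or $\mathcal R_{\varepsilon,\delta}$ according to the privacy required of $\pi$.

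**Lemma 2.3 (Known facts).**

1. *(Bun & Steinke 2016, Dong et al. 2022.) The adaptive composition of $T$ Gaussian mechanisms, each with ratio $\mu/\sqrt T$ of sensitivity to standard deviation, is $\mu$-Gaussian DP and hence $\mu$-CDP. A $\mu$-CDP algorithm is $(\mu\sqrt{2\Lambda}+\mu^2/2,\delta)$-DP.*
2. *(Group privacy; Bun & Steinke 2016, Steinke & Ullman 2016.) Across at most $K$ neighboring steps, the parameter $\mu$ becomes $K\mu$, and $(\varepsilon,\delta)$ becomes $(K\varepsilon,Ke^{K\varepsilon}\delta)$.*
3. *(Bousquet & Elisseeff 2002.) If replacing one record changes the expected loss at every test record by at most $s$, then $\mathbb E[\mathcal L-\widehat{\mathcal L}]\le s$ at the output.*
4. *(Bassily et al. 2019.) For $\varepsilon\le1$ and $\delta\le n^{-2}$, $\mathcal R_{\varepsilon,\delta}=O\big(LB(n^{-1/2}+\sqrt{d\Lambda}/(n\varepsilon))\big)$.*

## 3. Private Algorithms and the Smoothing Gap

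### 3.1. Convolution Smoothing

Define
$$\Delta(h)=\sup_{u\in\mathbb R^m}\{c_h(u)-c(u)\},\qquad \Phi(N)=\min_{h>0}\Big\{\Delta(h)+\frac{LB^2}{4Nh}\Big\}.$$

**Lemma 3.1 (Properties of $\Delta$ and $\Phi$).**

1. *$\widehat{\mathcal L}_h$ is convex, $L$-Lipschitz and $(L/h)$-smooth, and $\mathcal L_h\le\mathcal L+\Delta(h)$.*
2. *For $\lambda\ge1$, $\Phi(N)/\lambda\le\Phi(\lambda N)\le\Phi(N)/\sqrt\lambda$.*
3. *For fixed $c,B$ and $N\ge1$, $N^{-2/3}\lesssim\Phi(N)\lesssim N^{-1/2}$.*

**Comparison to the Moreau envelope:** For every positively homogeneous loss, the $\beta$-smooth Moreau envelope has the same gap $L^2/(2\beta)$. The convolution gap is $h\,\mathbb E\,c(Z)$, which ranges from order $Lh$ to order $Lh\sqrt m$. By the results below, the private risk follows the convolution gap.

### 3.2. DP Gradient Descent with a Shrinking Bandwidth

At each step we set the bandwidth to the standard deviation of all the noise that is still to be added.

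**Algorithm 1.** *Input:* $\mathcal D$, $\mu\in(0,1]$ and $h>0$.

1. Set $N=n\mu$, $T=n^2$, $\eta=Nh/(LT)$ and $\theta_0=0$.
2. For $t=1,\dots,T$, set $h_t=h\sqrt{(T-t+1)/T}$, draw a fresh $Z_t$, and put
$$\theta_t=\theta_{t-1}-\eta\nabla\widehat{\mathcal L}_{h_t}(\theta_{t-1})+\frac h{\sqrt T}Z_t.$$
3. Return $\theta_T$.

**Theorem 3.2.** *Algorithm 1 is $\mu$-Gaussian DP. For every $d$, $\mathbb P$ and $\theta^*$,*
$$\mathbb E\,\mathcal L(\theta_T)\le\mathcal L_h(\theta^*)+\frac{L\|\theta^*\|^2}{4Nh}+4L\mu h.$$
*Some $h\le B/(4\mu\sqrt n)$, independent of $\mathbb P$, gives excess risk at most $\Phi(n\mu)+2LB/\sqrt n$.*

Under this schedule, the noise has no effect on the expected smoothed loss. The constant $1/4$ comes from the weights that Drori & Teboulle (2014) found for deterministic gradient descent. Decreasing smoothing radii were used for a different purpose by Duchi et al. (2012).

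### 3.3. Halving the Noise Variance

Consider a transcript $o=(o_1,\dots,o_T)$ generated by
$$o_t=\mu\sum_{i}g_{i,t}(o_1,\dots,o_{t-1})+Z_t. \tag{1}$$
The function $g_{i,t}$ depends only on record $i$ and vanishes for a null record. We require $\sum_t\|g_{i,t}\|^2\le1$ for every transcript. The increments of Algorithm 1, multiplied by $\sqrt T/h$, have this form. For $w\in\mathbb R^n$, let $p_w$ be the density of $o$ when record $i$ receives weight $w_i$ in (1).

**Theorem 3.3.** *Let $1/n\le\mu\le1$, $\delta\in(0,1)$ and $\tau=\sqrt{2\ln(2n+1)}$. There is a $\big(\mu(\sqrt\Lambda+5\tau),\delta\big)$-DP mechanism whose output $\tilde o$ satisfies, for every dataset and every function $\varphi$,*
$$|\mathbb E\varphi(\tilde o)-\mathbb E\varphi(o)|\le n^{-6}\sup_{\|w\|_1\le2n}\|\varphi\|_{L^2(p_w)}.$$

When $\Lambda\gg\ln n$, the unmodified transcript needs $\varepsilon\sim\mu\sqrt{2\Lambda}$ in the worst case (Balle & Wang 2018). The theorem removes the factor $\sqrt2$, already for releasing a single sum of unit vectors.

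The mechanism lowers the density of transcripts whose noise is unusually aligned with a record. It then takes a discounted maximum over sub-datasets, in the spirit of the extension theorem of Borgs et al. (2018).

### 3.4. Lower Bounds

Our hard distributions contain a few *signal* records, which reward alignment with a hidden direction. They also contain isotropic *probe* records, on which any output acts like a convolution at bandwidth $\|\theta\|/\sqrt d$.

Fix $u_0$ and a nonzero $q\in\partial c(u_0)$. Put $L'=\|q\|$ and $e=q/L'$. Let $v_0,\dots,v_G$ be a uniformly random orthonormal frame in $\mathbb R^d$. For $\rho\in(0,1]$, put $x_g=\sqrt\rho\,v_0+\sqrt{1-\rho}\,v_g$. Given the frame, a record is drawn as follows.

- With probability $p/G$ for each $g=1,\dots,G$, it is $X=ex_g^\top$, $y=u_0+B\sqrt\rho\,e$.
- With probability $p'$, $X$ has uniformly random orthonormal rows, and $y$ is drawn independently from a finitely supported law $\nu$.
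- Otherwise it is null.

Let $U$ consist of the first $m$ coordinates of a uniform unit vector in $\mathbb R^d$. The function $\psi(R)=\mathbb E_{y\sim\nu,\,U}[c(y+RU)-c(y)]$ is convex and nondecreasing on $[0,\infty)$, with $\psi(0)=0$. The subgradient inequality and $c\ge0$ give
$$\mathcal L(\theta)-\mathcal L(Bv_0)\ge p\max\Big\{-c(u_0),\ L'\big(B\sqrt\rho-\max_g\langle x_g,\theta\rangle\big)\Big\}+p'\big(\psi(\|\theta\|)-\psi(B)\big). \tag{2}$$

**Lemma 3.4.** *Let $K>0$. With probability at least $1-\gamma$ over the frame, the sample and the algorithm, the output satisfies*
$$\max_g\langle x_g,\hat\theta\rangle\le s\,\|\hat\theta\|/\sqrt{d-G} \tag{3}$$
*in each of the following cases.*

1. *The algorithm is $\mu$-CDP, $\rho=G=1$ and $t>0$, with $s=K\mu+t$ and $\gamma=e^{-t^2/2}+\Pr[\mathrm{Bin}(n,p)>K]$.*
2. *The algorithm is $(\varepsilon,\delta)$-DP, $\rho<1$ and $A=1-\rho+\rho G$, with*
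$$s=\sqrt{2\Lambda}\,\frac{A+\sqrt{\rho A}}{\sqrt{1-\rho}},\qquad \gamma=\delta+G\Big((K+1)e^{K\varepsilon}\delta+\Pr[\mathrm{Bin}(n,p/G)>K]\Big).$$

Part 1 is a packing argument (Bun & Steinke 2016). Part 2 is a rotation-invariant form of fingerprinting (Bun et al. 2014), with records repeated as in Steinke & Ullman (2016). The next lemma tunes the two kinds of records against each other.

**Lemma 3.5.** *Let $N>0$ and $\beta\in(0,1/2)$. There are $\alpha$ with $\Phi(N)/2\le\alpha B\le3\Phi(N)$ and a law $\nu$ on at most two points such that*
$$\alpha B-\alpha^2Nh/L+\mathbb E_{y\sim\nu}[c_h(y)-c(y)]\ge(1-\beta)\Phi(N)\qquad\text{for all }h\ge0.$$

We can now state the main result.

**Theorem 3.6.** *Fix $c$ and $B$. Let $N\to\infty$ and $d\,\Phi(N)^2\to\infty$, with $N$ as below.*

1. *If $N=n\mu$ and $\mu\le1$, then*
$$(1-o(1))\,\Phi(N)\le\mathcal R_\mu\le\Phi(N)+2LB/\sqrt n.$$
*The same holds under $\mu$-Gaussian DP.*
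2. *If $N=n\varepsilon/\sqrt\Lambda$, $\varepsilon\le1$ and $\ln n\ll\Lambda\ll\sqrt{n\varepsilon}$, then*
$$(1-o(1))\,\Phi(\sqrt2N)\le\mathcal R_{\varepsilon,\delta}\le(1+o(1))\big(\Phi(N)+2LB/\sqrt n\big).$$

For a loss with a kink, $\Phi(N)\asymp N^{-1/2}$. The dimension condition is then $d\gg N$, and the sampling term is negligible when $N=o(n)$. The latter always holds in part 2.

In part 2, an algorithm that derives its guarantee from CDP or Gaussian DP must have $n\mu\le(1+o(1))N/\sqrt2$. By part 1 and Lemma 3.1, its risk is at least $(2^{1/4}-o(1))\Phi(N)$. Every such algorithm is therefore suboptimal whenever the sampling term is negligible.

**Theorem 3.7.** *Let $u_0$ have a subgradient of norm at least $L/2$, and put $M=c(u_0)$. Suppose $n\ge3$, $d\ge m$, $\varepsilon\le1$ and $\delta\le n^{-2}(1+M/(LB))^{-2}$. Put*
$$N=\frac{n\varepsilon}{\sqrt\Lambda},\qquad\Gamma=\min\Big\{1,\frac{\sqrt d}N,\frac{\Phi(N)}{LB}\Big\}.$$
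*If $\Gamma N\ge50\sqrt\Lambda$, then for a universal constant $C$,*
$$LB\,\Gamma/C\le\mathcal R_{\varepsilon,\delta}\le C\,LB\,(\Gamma+n^{-1/2}).$$

## 4. Applications

### 4.1. Private Quantile Regression

Suppose $c$ is positively homogeneous and let $\kappa=\mathbb E\,c(Z)$. Subadditivity gives $\Delta(h)=\kappa h$, so $\Phi(N)=B\sqrt{L\kappa/N}$.

**Corollary 4.1.** *Let $c$ be positively homogeneous. Suppose $n\ge3$, $d\ge m$, $\varepsilon\le1$ and $\delta\le n^{-2}$. Let $N=n\varepsilon/\sqrt\Lambda$, and suppose $\min\{d,N\}\ge C\Lambda$ for a sufficiently large universal $C$. Then, with universal constants,*
$$\mathcal R_{\varepsilon,\delta}\asymp LB\Big(\frac1{\sqrt n}+\min\Big\{1,\frac{\sqrt d}{N},\sqrt{\frac\kappa{LN}}\Big\}\Big).$$
*This remains true if $\mathcal L$ is promised to have a global minimizer of norm at most $B$.*

The quantile loss has $L=\bar r=\max\{r,1-r\}$ and $\kappa=1/\sqrt{2\pi}$. For $C\Lambda\le d\le N$, the upper bound of Chen & Chua (2023) is therefore optimal with no logarithmic gap, uniformly in $r$. For larger $d$ the risk stops growing. When $\mu\to0$ and $d\gg n\mu\to\infty$, Theorem 3.6 gives
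$$\mathcal R_\mu\sim B\sqrt{\frac{\bar r}{\sqrt{2\pi}\,n\mu}}.$$

### 4.2. Piecewise Linear Losses and the Private Newsvendor

**Proposition 4.2.** *As $N\to\infty$, the following hold.*

1. *If $c$ is a maximum of finitely many affine functions, then $\Phi(N)\sim B\sqrt{L\kappa/N}$, where*
$$\kappa=\max_u\mathbb E\max_{a\in\partial c(u)}\langle a,Z\rangle.$$
2. *If $c$ is $C^2$ and $H=\sup\operatorname{tr}\nabla^2c<\infty$, then $\Phi(N)\sim\frac32H^{1/3}\big(LB^2/(4N)\big)^{2/3}$.*

Only the widest kink matters. For a scalar piecewise linear loss, $\kappa$ is the largest jump in slope divided by $\sqrt{2\pi}$, however many pieces there are.

For a newsvendor with $m$ products, each with underage cost $c_u$ and overage cost $c_o$,
$$\Phi(N)=Bm^{3/4}\sqrt{\frac{(c_u+c_o)\max\{c_u,c_o\}}{\sqrt{2\pi}\,N}}.$$
The sampling error grows only as $m^{1/2}$.

**Corollary 4.3.** *Let $k\ge2$, and let $n,d,\varepsilon,\delta$ be as in Corollary 4.1. Among $L$-Lipschitz losses that are maxima of at most $k$ affine functions, with $m$ arbitrary, the largest minimax risk is of order*
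$$LB\Big(\frac1{\sqrt n}+\min\Big\{1,\ \frac{\sqrt{d\ln(1/\delta)}}{n\varepsilon},\ \frac{(\ln k\,\ln(1/\delta))^{1/4}}{\sqrt{n\varepsilon}}\Big\}\Big).$$

## 5. Conclusions and Future Directions

The Gaussian smoothing gap determines the cost of privacy for linear prediction, with the exact high-dimensional constant under concentrated and Gaussian DP. The exact constant under $(\varepsilon,\delta)$-DP remains open, as does an efficient version of Theorem 3.3. Our lower bounds do not cover nonlinear predictors or restricted families of feature matrices.

## References

Arora, R., Bassily, R., Guzmán, C., Menart, M., and Ullah, E. Differentially private generalized linear models revisited. *NeurIPS*, 2022.

Balle, B. and Wang, Y.-X. Improving the Gaussian mechanism for differential privacy. *ICML*, 2018.

Bassily, R., Feldman, V., Talwar, K., and Thakurta, A. Private stochastic convex optimization with optimal rates. *NeurIPS*, 2019.

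Borgs, C., Chayes, J., Smith, A., and Zadik, I. Private algorithms can always be extended. arXiv, 2018.

Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2002.

Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

Chen, D. and Chua, G. A. Differentially private stochastic convex optimization under a quantile loss function. *ICML*, 2023.

Dong, J., Roth, A., and Su, W. Gaussian differential privacy. *JRSS B*, 2022.

Drori, Y. and Teboulle, M. Performance of first-order methods for smooth convex minimization. *Mathematical Programming*, 2014.

Duchi, J., Bartlett, P., and Wainwright, M. Randomized smoothing for stochastic optimization. *SIAM J. Optimization*, 2012.

Dwork, C., Tankala, P., and Zhang, L. Differentially private learning beyond the classical dimensionality regime. arXiv:2411.13682, 2024.

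Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better. *ICML*, 2016.

Jain, P. and Thakurta, A. (Near) dimension independent risk bounds for differentially private learning. *ICML*, 2014.

Lee, Y. T., Liu, D., and Lu, Z. The power of sampling: Dimension-free risk bounds in private ERM. arXiv:2105.13637, 2021.

Li, X., et al. When does differentially private learning not suffer in high dimensions? *NeurIPS*, 2022.

Ma, Y.-A., Marinov, T., and Zhang, T. Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. arXiv, 2022.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Rockafellar, R. T. *Convex Analysis*. Princeton, 1970.

Song, S., Steinke, T., Thakkar, O., and Thakurta, A. Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*, 2021.

Steinke, T. and Ullman, J. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.

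## A. Proofs for Section 3

### A.1. Proof of Lemma 3.1

Convolution preserves convexity and Lipschitz constants. Smoothness follows from $\nabla^2f_h(x)=h^{-1}\mathbb E[\nabla f(x+hZ)Z^\top]$. Since $XX^\top\preceq I$, adding an independent centered Gaussian turns $XZ$ into a standard Gaussian. Jensen's inequality then gives $\mathcal L_h\le\mathcal L+\Delta(h)$.

The function $\Delta$ is convex with $\Delta(0)=0$, so $\Delta(h/\sqrt\lambda)\le\Delta(h)/\sqrt\lambda$. This gives the upper bound in part 2. The lower bound is immediate.

Next, $\Delta(h)\le Lh\sqrt m$, and $\Delta(1)>0$ because $c$ is not affine. Repeated convolution gives $\Delta(\sqrt j\,h)\le j\Delta(h)$ for integers $j$. Hence $\Delta(h)\ge\Delta(1)\min\{1,h^2\}/2$, and part 3 follows. $\square$

### A.2. Proof of Theorem 3.2

Each step has sensitivity $\eta L/n=\mu h/T$ and noise level $h/\sqrt T$. Privacy follows from Lemma 2.3.

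Fix the dataset. Put $g_t=\nabla\widehat{\mathcal L}_{h_t}(\theta_{t-1})$, $W_t=\frac h{\sqrt T}\sum_{j\le t}Z_j$ and $z_t=\theta_t-W_t-\theta^*$, so that $z_t=z_{t-1}-\eta g_t$. Define
$$V_t=\mathbb E\big[\widehat{\mathcal L}(\theta^*+z_t+W_T)-\widehat{\mathcal L}(\theta^*+W_T)\big].$$
Given $Z_1,\dots,Z_{t-1}$, both $z_{t-1}$ and $z_t$ are determined, and $W_T-W_{t-1}$ has the law of $h_tZ$. Convexity and smoothness of $\widehat{\mathcal L}_{h_t}$ therefore give
$$V_{t-1}\le\mathbb E\langle g_t,z_{t-1}\rangle,\qquad V_t-V_{t-1}\le-\eta\,\mathbb E\|g_t\|^2+\frac{\eta^2L^3}{2h_t}.$$

Writing $j=2T-t$, set
$$a_t=\frac tj,\qquad b_t=\frac{T-t}{j(j+1)},\qquad E_t=a_tV_t+\frac{b_t}\eta\,\mathbb E\|z_t\|^2.$$
Then $a_t\le1$, $a_t-a_{t-1}=\frac{2T}{j(j+1)}$ and $b_{t-1}-b_t=\frac t{j(j+1)(j+2)}$. Substituting the two inequalities yields
$$E_t-E_{t-1}\le\frac t{j(j+1)}\,\mathbb E\Big[2\langle g_t,z_{t-1}\rangle-(j+2)\eta\|g_t\|^2-\frac{\|z_{t-1}\|^2}{(j+2)\eta}\Big]+\frac{T\eta L^2}{j(j+1)}+\frac{\eta^2L^3}{2h_t}.$$
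The bracket is nonpositive. Also $\sum_tT/(j(j+1))=1/2$, $\sum_t1/h_t\le2T/h$ and $b_0\le1/(4T)$. Summing over $t$,
$$\mathbb E\widehat{\mathcal L}(\theta_T)-\widehat{\mathcal L}_h(\theta^*)=E_T\le\frac{\|\theta^*\|^2}{4T\eta}+\frac{\eta L^2}2+\frac{\eta^2L^3T}h\le\frac{L\|\theta^*\|^2}{4Nh}+2L\mu h.$$

Since $\eta\le2h_t/L$, each gradient step is nonexpansive (Hardt et al. 2016). With the noise fixed, replacing a record thus moves $\theta_T$ by at most $2\eta LT/n=2\mu h$. By Lemma 2.3, passing to the population risk adds at most $2L\mu h$.

For the last claim, take $h$ to be the smaller of $B/(4\mu\sqrt n)$ and a minimizer in the definition of $\Phi(N)$. $\square$

### A.3. Proof of Theorem 3.3

Stack the vectors $g_{i,t}$ into $g_i=g_i(o)$, which has norm at most 1. Put $g_w=\sum_iw_ig_i$ and $\zeta_w=o-\mu g_w$. Then $p_w(o)$ is the standard Gaussian density at $\zeta_w$, so
$$\ln(p_{w+v}/p_w)=\mu\langle\zeta_w,g_v\rangle-\mu^2\|g_v\|^2/2. \tag{4}$$
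Identify a dataset with its set $D$ of non-null indices, and a set with its indicator vector. Let $\mathbf e_i$ denote the coordinate vectors of $\mathbb R^n$.

**Step 1: an envelope bound.** We claim that for $x\ge0$,
$$\sup_{\mu\|v\|_1\le x}p_{D+v}\le e^{x\tau+\tau^2/2}\,\bar p_x, \tag{5}$$
where $\bar p_x$ is a mixture of densities $p_{D+v'}$ with $\mu\|v'\|_1\le x$.

We use Maurey's sampling argument (Pisier 1981). For $x>0$, let $s=\lceil x/\tau\rceil$. Let $v'$ be the average of $s$ independent vectors in $\{0,\pm(x/\mu)\mathbf e_i\}$, each with mean $v$. For fixed $o$, (4) gives $\ln p_{D+v}\le\mathbb E\ln p_{D+v'}+x^2/(2s)$. There are at most $(2n+1)^s=e^{s\tau^2/2}$ possible vectors $v'$. Bounding the largest $p_{D+v'}$ by their sum proves (5).

**Step 2: the mechanism.** Let $a=\sqrt\Lambda+4\tau$ and $\varepsilon_1=\mu a+\mu^2/2$. Define
$$\chi(t)=\int_{4\tau}^{\max\{t,4\tau\}}(a-z)^+\,dz,\qquad\Psi_E=\max_{i\in E}\langle\zeta_E,g_i\rangle,\qquad b_E=p_E\,e^{-\chi(\Psi_E)},$$
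with $\Psi_\emptyset=-\infty$. The mechanism samples from the density proportional to
$$q_D=\max_{E\subseteq D}e^{-\varepsilon_1|D\setminus E|}\,b_E.$$

**Step 3: accuracy.** Let $Y=\max_{i\le n}|\langle\zeta_D,g_i\rangle|$. On $\{Y\le4\tau\}$ we have $b_D=p_D$, and (4) gives $p_E\le e^{4\tau\mu|D\setminus E|}p_D$. Hence $q_D=p_D$ on this set.

By (4), $\mathbb E_{p_D}e^{tY}\le2n\,e^{t^2/2}$ for $t\ge0$. Consider the maximum over sets with $|D\setminus E|=j$ in the definition of $q_D$, and put $x=\mu j$.

- If $x\le4\tau$, it is at most $p_De^{x(Y-a)}\le p_De^{4\tau(Y-4\tau)}$ on $\{Y>4\tau\}$. Its integral over that set is at most $2n\,e^{-8\tau^2}$.
- If $x>4\tau$, (5) bounds its integral by $e^{-12\tau^2+\tau^2/2}$.

Summing over $j\le n$, both $q_D$ and $p_D$ give $\{Y>4\tau\}$ mass at most $\gamma=(2n+1)^{-14}$. In particular, $|\int q_D-1|\le\gamma$.

Let $S$ be the supremum in the theorem. By (5), $\int\varphi^2q_D\le(2n+1)^2S^2$. Cauchy–Schwarz on $\{Y>4\tau\}$ now gives
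$$|\mathbb E\varphi(\tilde o)-\mathbb E\varphi(o)|\le\frac{(2n+1)\sqrt\gamma+\sqrt\gamma+\gamma}{1-\gamma}\,S\le n^{-6}S.$$

**Step 4: privacy.** Fix $i\in D$. The inequality $q_{D\setminus i}\le e^{\varepsilon_1}q_D$ holds by definition. For the reverse direction, fix $o$ and let $E$ attain the maximum in $q_D$. There are three cases.

*Case 1: $i\notin E$.* Then $q_D\le q_{D\setminus i}$.

*Case 2: $i\in E$ and $\Psi_E\le a$.* Since $\zeta_{E\setminus i}=\zeta_E+\mu g_i$, we have $\Psi_{E\setminus i}\le\Psi_E+\mu$. The function $\chi$ is nondecreasing, with slope at most $a-\Psi_E$ to the right of $\Psi_E$. Together with (4), this gives
$$\ln\frac{b_E}{b_{E\setminus i}}\le\mu\Psi_E+\frac{\mu^2}2+\mu(a-\Psi_E)=\varepsilon_1.$$
Hence $q_D\le e^{\varepsilon_1}q_{D\setminus i}$.

*Case 3: $i\in E$ and $\Psi_E>a$.* Then $\chi(\Psi_E)=(a-4\tau)^2/2$. For an index $l$ attaining $\Psi_E$, (4) gives $p_E\le e^{-a^2/2}p_{E+(a/\mu)\mathbf e_l}$. By (5), the $q_D$-mass of all transcripts in this case is at most
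$$e^{-(a-4\tau)^2/2-a^2/2}\sum_{j=0}^ne^{-\mu aj}\,e^{(\mu j+a)\tau+\tau^2/2}\le e^{-a^2+5a\tau-7\tau^2}\le\delta/2.$$

After normalization, the mechanism is $(\varepsilon_1+3\gamma,\delta)$-DP. Finally, $\varepsilon_1+3\gamma\le\mu(a+\tau)$ for $1/n\le\mu\le1$. $\square$

### A.4. Proof of Lemma 3.4

If $v$ is uniform on the unit sphere of a $d'$-dimensional subspace and $\theta$ is fixed, then
$$\Pr\big[\langle v,\theta\rangle>t\|\theta\|/\sqrt{d'}\big]\le e^{-t^2/2}. \tag{6}$$
Condition on the type of each record and on the probe records. These are independent of the frame.

**Part 1.** Suppose there are at most $K$ signal records. If we replace them by null records, the output is independent of $v_0$, so (3) fails with probability $Q\le e^{-s^2/2}$. By group privacy and Hölder's inequality, the true failure probability is at most $(e^{\lambda K^2\mu^2/2}Q)^{1-1/\lambda}$ for any $\lambda>1$. The choice $\lambda=s/(K\mu)$ bounds this by $e^{-t^2/2}$.

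**Part 2.** Put $t=\sqrt{2\Lambda}$ and $h=\|\hat\theta\|/\sqrt{d-G}$. Fix $g\ge1$, and suppose there are at most $K$ signal records of type $g$. Once they are nulled, the data involve only the other frame vectors. Given those, $v_g$ is uniform on the unit sphere of a $(d-G)$-dimensional subspace. By (6) and group privacy,
$$\Pr[\langle v_g,\hat\theta\rangle>th]\le(K+1)e^{K\varepsilon}\delta.$$

The unit vector $v'=\big(\sqrt{1-\rho}\,v_0-\sqrt\rho\sum_{g\ge1}v_g\big)/\sqrt A$ is orthogonal to every $x_g$. Given $x_1,\dots,x_G$, it is uniform on the unit sphere of their orthogonal complement and independent of the data. So $\langle v',\hat\theta\rangle\le th$ except with probability $\delta$.

Outside all these events, $\sqrt{1-\rho}\,\langle v_0,\hat\theta\rangle\le th(\sqrt A+\sqrt\rho\,G)$. Substituting into the definition of $x_g$ gives (3). $\square$

### A.5. Proof of Lemma 3.5

Write $\Phi=\Phi(N)$ and let $0<\beta'\le\beta$. For $\alpha\ge0$ and $u\in\mathbb R^m$, the function
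$$f_{\alpha,u}(h)=\alpha B-\alpha^2Nh/L+c_h(u)-c(u)$$
is convex and continuous on $[0,\infty)$. Its supremum over $(\alpha,u)$ is $\Delta(h)+LB^2/(4Nh)\ge\Phi$, and is infinite at $h=0$.

The closed intervals $\{f_{\alpha,u}\le(1-\beta')\Phi\}$ therefore have empty intersection. Those with $\alpha=0$ are bounded, because $c_h(u)\to\infty$ as $h\to\infty$. By compactness and Helly's theorem on the line, two of them are disjoint. Some convex combination of the two corresponding functions is then at least $(1-\beta')\Phi$ everywhere (Rockafellar 1970, Theorem 21.1). Let $\nu$ be the corresponding mixture of the two points $u$. By concavity in $\alpha$, we may replace the two values of $\alpha$ by their weighted average.

Taking $h=0$ gives $\alpha B\ge\Phi/2$. Let $h_*$ attain $\Phi$, and put $\alpha_*=LB/(2Nh_*)\le2\Phi/B$. Taking $h=h_*$ gives $(Nh_*/L)(\alpha-\alpha_*)^2\le\beta'\Phi$. For small enough $\beta'$, this implies $\alpha B\le3\Phi$. $\square$

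### A.6. Proof of Theorem 3.6

**Upper bounds.** Part 1 is Theorem 3.2. For part 2, apply Theorem 3.3 to Algorithm 1 with $\mu=\varepsilon/(\sqrt\Lambda+5\tau)$, so that $n\mu\sim N$. Take $\varphi$ to be the excess risk of $\theta_T$. Under $p_w$ with $\|w\|_1\le2n$, the vector $\theta_T$ is $hZ$ plus a drift of norm at most $2n\mu h$. Hence
$$\|\varphi\|_{L^2(p_w)}\le L(B+2n\mu h+h\sqrt m)\le2LB\sqrt{nm}.$$
The change in risk is thus $o(n^{-1/2})$, and Lemma 3.1(2) completes the bound.

**Lower bounds.** Fix $\beta\in(0,0.1]$, and choose $u_0,q$ with $L'\ge(1-\beta)L$. Let $N_*=N$ and $\rho=1$ in part 1. Let $N_*=\sqrt2N$ and $\rho=\beta$ in part 2. Apply Lemma 3.5 at $\bar N=(1+4\beta)N_*/(1-\beta)$ to obtain $\alpha$ and $\nu$. Set
$$\frac p{1-p}=\frac\alpha{L'\sqrt\rho},\qquad p'=1-p.$$
Write $\Phi=\Phi(N)$. By Lemma 3.1, $p\asymp\alpha\asymp\Phi\to0$ and $pN\gtrsim N^{1/3}$.

**Step 1: alignment.** We claim that (3) holds with probability $1-o(1)$, with
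$$s\le(1+3\beta)\rho pN_*\qquad\text{and}\qquad G=o(\sqrt d).$$
In part 1, use Lemma 3.4 with $K=(1+\beta)pn$ and $t=\beta pN$. Both $pn$ and $t$ tend to infinity, so $\gamma\to0$.

In part 2, take $K=(1-\beta)\Lambda/\varepsilon$ and $G=\lceil(1+\beta)pn/K\rceil$. Then $pn/K\gtrsim(n\varepsilon/\Lambda^2)^{1/3}\to\infty$, and so
$$s\sim(1+\beta)(1-\beta)^{-3/2}\rho pN_*.$$
The factor $(1+\beta)(1-\beta)^{-3/2}$ is below $1+3\beta$. Also $e^{K\varepsilon}\delta=\delta^\beta$, and the binomial tail is $e^{-\Omega_\beta(\Lambda)}$ by Chernoff's bound. Both are $n^{-\omega(1)}$ while $G(K+1)=O(n)$, so $\gamma\to0$. Lastly, $G\lesssim N\Phi\lesssim1/\Phi=o(\sqrt d)$.

**Step 2: the probes act as a convolution.** Write $Z\in\mathbb R^m$ as $SU$, where $S$ is the norm of a $d$-dimensional standard Gaussian and is independent of $U$. We have $\mathbb E|S-\sqrt d|\le\sqrt2$ and $\mathbb E\|U\|\le\sqrt{m/d}$. Hence, for all $h\ge0$,
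$$\psi(h\sqrt{d-G})\ge\mathbb E_\nu[c_h-c]-Lh\sqrt{m/d}\,\big(\sqrt2+G/\sqrt d\big).$$
Since $d^{-1/2}=o(\Phi)$ and $\Phi=o(\alpha^2N)$, the last term is eventually at most $\beta\alpha^2N_*h/L$. Moreover, $\psi(B)\le LB\sqrt{m/d}=o(\Phi)$.

**Step 3: conclusion.** Put $h=\|\hat\theta\|/\sqrt{d-G}$. When (3) holds, (2) and the two previous steps give
$$\frac{\mathcal L(\hat\theta)-\mathcal L(Bv_0)}{1-p}\ge\alpha B-\frac{\alpha^2\bar Nh}L+\mathbb E_\nu[c_h-c]-o(\Phi)\ge(1-\beta)\Phi(\bar N)-o(\Phi).$$
When (3) fails, the right side of (2) is still at least $-p\,c(u_0)-\psi(B)=-O(\Phi)$. Averaging over the frame, some distribution has excess risk at least $(1-\beta-o(1))\Phi(\bar N)$. Apply Lemma 3.1(2) and let $\beta\to0$. $\square$

### A.7. Proof of Theorem 3.7

For the upper bound, use the best of three algorithms: the zero vector, Lemma 2.3(4), and Theorem 3.2 with $\mu=\varepsilon/(2\sqrt\Lambda)$. We prove the lower bound in three steps.

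**Step 1: spheres and Gaussians.** Let $\bar\psi(R)=\sup_u\mathbb E[c(u+RU)-c(u)]$. The norm of a sum of $j$ independent uniform unit vectors has second moment $j$ and fourth moment at most $3j^2$. By Hölder's inequality, its mean is at least $\sqrt{j/3}$. The direction of the sum is uniform and independent of its norm. Jensen's inequality and telescoping give $\bar\psi(R\sqrt{j/3})\le j\bar\psi(R)$. Thus $\bar\psi(tR)\le(1+3t^2)\bar\psi(R)$ for all $t\ge0$. With $S$ as in A.6,
$$\Delta(h)\le\mathbb E\,\bar\psi(hS)\le4\bar\psi(h\sqrt d). \tag{7}$$

**Step 2: parameters.** Let $c_0=1/100$, take $L'\ge L/2$, and set
$$\rho=\tfrac12,\qquad K=\frac\Lambda{2\varepsilon},\qquad G=\Big\lfloor\frac{c_0\Gamma n}K\Big\rfloor,\qquad p=\frac{GK}{e^3n}.$$
The hypotheses give $K\ge1$, $1\le G\le d/2$ and $c_0\Gamma/41\le p\le c_0\Gamma$. In Lemma 3.4(2), we have $s\le3G\sqrt{2\Lambda}\le9c_0\Gamma N$. The binomial tail is at most $e^{-2K}\le\delta$. Hence
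$$\gamma\le4c_0n\sqrt\delta\le\frac{0.04}{1+M/(LB)}.$$

Put $h=B/(72c_0\Gamma N)$ and $R_0=h\sqrt d$, so that $R_0\ge B$. Then (3) implies $\max_g\langle x_g,\hat\theta\rangle\le B\|\hat\theta\|/(5R_0)$.

Since $LB^2/(4Nh)=18c_0\Gamma LB\le\Phi(N)/2$, we have $\Delta(h)\ge\Gamma LB/2$. By (7), some point mass $\nu$ has $\psi(R_0)\ge\Gamma LB/10$. Take $p'=pL'B/(5\psi(R_0))$, which is at most $2c_0$.

**Step 3: the risk.** Convexity and monotonicity of $\psi$ give
$$p'\psi(R)\ge\frac{pL'B}5\Big(\frac R{R_0}-1\Big)\quad\text{for all }R\ge0,\qquad p'\psi(B)\le\frac{pL'B}5.$$
When (3) holds, the right side of (2) is therefore at least $pL'B(1/\sqrt2-2/5)\ge0.3\,pL'B$. Otherwise it is at least $-pM-pL'B/5$. By the bound on $\gamma$ and $L\le2L'$, its expectation is at least $0.2\,pL'B\gtrsim LB\Gamma$. $\square$

## B. Proofs for Section 4

### B.1. Proof of Corollary 4.1

The set $\partial c(0)$ contains a vector $q$ of norm $L$, so we may take $u_0=0$ and $M=0$. Since $c(u)\ge\langle q,u\rangle^+$, we have $\kappa\ge L/\sqrt{2\pi}$. Hence $\Gamma N\ge50\sqrt\Lambda$, and Theorem 3.7 applies.

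By subadditivity, we may take $\nu$ to be the point mass at $0$ in its proof. The signal loss vanishes at $Bv_0$, and the probe loss increases with $\|\theta\|$. A global minimizer therefore lies in the ball of radius $B$.

For the term $n^{-1/2}$, let $e=q/L$ and fix a unit vector $v$. Use the two records $X=\pm ev^\top$, $y=Be$, with probabilities $(1\pm\sigma)/2$, where $\sigma=\pm1/(4\sqrt n)$ is unknown. The risk equals $L(B-\sigma\langle v,\theta\rangle)$ for $|\langle v,\theta\rangle|\le B$, and it increases as $|\langle v,\theta\rangle|$ grows beyond $B$. So $\operatorname{sign}(\sigma)Bv$ is a global minimizer, and an output with $\sigma\langle v,\hat\theta\rangle\le0$ has excess risk at least $|\sigma|LB$. By Pinsker's inequality, this happens with constant probability for one of the two signs. $\square$

### B.2. Proof of Proposition 4.2

The minimizing bandwidth tends to $0$ as $N\to\infty$, so it suffices to find the behavior of $\Delta$ near $0$.

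**Part 1.** Convexity gives $\Delta(h)\ge\kappa h$. Discard redundant pieces, so that all slopes have norm at most $L$. The *gap* of a piece at $u$ is its distance below $c(u)$.

If a set of pieces is never simultaneously active, the minimum over $u$ of their largest gap is the attained value of a linear program, and so it is positive. Hence there is $t>0$ such that, for every $u$, the pieces with gap at most $t$ at $u$ are simultaneously active at some point. When $2Lh\|Z\|\le t$, one of these pieces attains $c(u+hZ)$. Therefore
$$\Delta(h)\le\kappa h+2Lh\,\mathbb E\big[\|Z\|\,\mathbf 1\{2Lh\|Z\|>t\}\big]=(\kappa+o(1))h.$$

**Part 2.** The identity
$$c_h(u)-c(u)=\frac12\int_0^{h^2}\mathbb E\operatorname{tr}\nabla^2c(u+\sqrt t\,Z)\,dt$$
gives $\Delta(h)\sim Hh^2/2$.

Minimizing over $h$ gives both formulas. $\square$

### B.3. Proof of Corollary 4.3

The expected maximum of $k$ centered Gaussians with variance at most $L^2$ is at most $L\sqrt{2\ln k}$. Hence $\Delta(h)\le Lh\sqrt{2\ln k}$. The upper bounds in A.7 do not require $d\ge m$ or a bound on $M$, so they give the stated order.

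For the lower bound, apply Corollary 4.1 to $c(u)=L\|u\|_1/\sqrt m$ with $m=\min\{d,\lfloor\log_2k\rfloor\}$. This loss has $2^m\le k$ pieces and $\kappa=L\sqrt{2m/\pi}$. If $m=\lfloor\log_2k\rfloor$, the claim follows directly. If $m=d$, it follows from $(\sqrt d/N)^{1/2}\ge\min\{1,\sqrt d/N\}$. $\square$
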